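# Effective Delays of an Interconnected $n+m$ Hyperbolic PDE–SDE System: Reachable Covariances and a Mean-Delay Threshold for Scalar Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear Stochastic Differential Equation (SDE) actuated through $n+m$ coupled hyperbolic Partial Differential Equations (PDEs) with distinct constant speeds, and we ask which delay the SDE experiences. For a fully actuated SDE with drift matrix $aI$, noise $cX\,dW$ and no action back on the PDE, we prove that mean-square stabilization is possible if and only if $c^2\int_0^{h^*}e^{2at}dt<1$, for an explicit effective delay $h^*$. With as many inputs as states, $h^*$ is the longest transport time when the PDEs are uncoupled. It is the *arithmetic mean* of the transport times for an open dense set of couplings. For integrators with independent multiplicative noises, we obtain an exact condition of majorization type. For additive noise and any controllable SDE, we determine the reachable terminal covariances up to their boundary. Under an algebraic condition satisfied by almost every constant coupling, the delay that limits them is the *shortest* transport time. All lower bounds hold for every adapted control.

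## 1. Introduction

An actuator governed by coupled transport equations has several transport times $h_1<\dots<h_m$. Without noise, these do not obstruct stabilization: backstepping stabilizes the PDE [1] and its interconnection with an ordinary differential equation [2]. With noise, they limit what any controller can do, because a disturbance cannot be corrected until the response to it has crossed the PDE.

Velho, Auriol, Bonalli and Boussaada computed the resulting variance bound for one input delay [3] and for a PDE with one control channel [4]. In [5] they treat $n+m$ equations. In-domain couplings then turn the transport times into distributed delays, which their design avoids by postponing every channel to the longest time $h_m$. As they point out, the bound obtained depends on this decoupling. They leave distributed delays [5, Remark 3.2] and multiplicative noise [5, Section 7] open. The later work [6] concerns parabolic actuators.

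With multiplicative noise, delays can make stabilization impossible. Riccati-type criteria are known for one input delay [7] and for several pointwise delays [8, 9], and an optimization-based criterion is known in discrete time [10]. Stability of a given infinite-dimensional system is characterized by a spectral radius in [11]. We know of no closed-form threshold for a coupled hyperbolic actuator. Couplings are known to change the minimal null-control time of the PDE [12], but their effect on these stochastic limits does not seem to have been determined.

We show that couplings, which are usually cancelled, can lower these limits by an amount that does not depend on their size. There are three results.

- We attach a delay $d(E)$ to subspaces $E$ of linear outputs of the SDE. Under an explicit algebraic condition on the couplings alone, $d(E)=h_1+\dots+h_{\dim E}$ whenever these outputs can be actuated independently (Theorem 3.7).
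- For additive noise, any controllable SDE and any couplings, we determine the reachable terminal covariances up to their boundary. Under the algebraic condition, the limiting delay is $h_1$ (Theorem 4.1 and Corollary 4.2).
- For a fully actuated SDE with scalar drift, one common multiplicative noise and no action back on the PDE, we find the exact stabilizability threshold. For square systems it is generically set by $(h_1+\dots+h_m)/m$ (Theorem 5.4, the main result). We also give two-sided bounds for nearby plants, and an exact condition for integrators with independent noises.

The key step is a conservation law: changing the weight on the state redistributes delay among directions but does not change its total. The law is related to the trace formulas of optimal tracking [13, 14], and its proof uses the Beurling–Lax theorem [15]. The reduction of stabilizability to a map on matrices follows the ideas of [16] and of nonlinear Perron–Frobenius theory [17]. The maximization of $d(E)/\dim E$ is modelled on slope stability [18]. Majorization conditions appear in [19], for channel capacities instead of delays, and reachable covariances without delay are described in [20].

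Section 2 states the problem and Section 3 computes the delays. Sections 4 and 5 treat additive and multiplicative noise, and Section 6 solves an example. The longer proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

Let $W=(W^1,\dots,W^q)$ be a standard Wiener process for a filtration $(\mathcal F_t)$. A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^t|V|^2<\infty$ for all $t$. We write $|z|_P^2=z^TPz$ and
$$\varphi_a(\theta)\triangleq\int_0^\theta e^{2at}dt .$$
The matrix of $k\times k$ minors of $F$ is $\wedge^kF$, so that $\wedge^k(FG)=\wedge^kF\,\wedge^kG$. A hat denotes the Laplace transform. The Hardy spaces of $\operatorname{Re}s>0$ are $\mathcal H^2$ and $\mathcal H^\infty$, and $L^2_\omega\triangleq e^{\omega t}L^2(0,\infty)$.

For a scalar or matrix function $f$, defined for large real $s$, set
$$\operatorname{del}f\triangleq-\limsup_{s\to+\infty}s^{-1}\log|f(s)| .$$
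Suppose that $f$ is analytic with $|f|\le C$ on $\operatorname{Re}s\ge\omega$, and that $\operatorname{del}f\ge\theta\ge0$. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, gives
$$|f(s)|\le Ce^{-\theta(\operatorname{Re}s-\omega)},\qquad \operatorname{Re}s\ge\omega. \tag{1}$$
With the Paley–Wiener theorem, this shows that $\operatorname{del}\hat g=\inf\operatorname{supp}g$ for $g\in L^2_\omega$.

### 2.2. Equations

Let $y=(u,v)$ take values in $\mathbb R^n\times\mathbb R^m$, and write $w(t)\triangleq v(t,0)$. The system is
$$
\begin{cases}
dX=(AX+Bw)\,dt+\sum_{j=1}^q g_j(t)\,dW^j_t,\\
y_t+\Lambda y_x=\Sigma(x)y,\qquad x\in[0,1],\\
u(t,0)=Qw(t)+MX(t),\\
v(t,1)=Ru(t,1)+V(t).
\end{cases}\tag{2}
$$
Its state $Z=(X,y)$ lies in $\mathbb X\triangleq\mathbb R^N\times L^2([0,1],\mathbb R^{n+m})$, and $Z_0=(X_0,y_0)$ is deterministic. The noise is either *additive*, with $g_j$ the columns of a bounded deterministic matrix $\sigma(t)$, or *multiplicative*, with $g_j=C_jX$. The additive case is the model of [5].

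The coupling $\Sigma$ is any continuous real matrix function, and $Q,R$ are arbitrary. The speeds are
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n,-\mu_1,\dots,-\mu_m),\qquad 0<\lambda_1<\dots<\lambda_n,\qquad \mu_1>\dots>\mu_m>0 .$$
We number the components of $v$ in the opposite order to [5], so that the transport times $h_i\triangleq1/\mu_i$ increase. The sums of the $k$ shortest and of the $k$ longest times are
$$\alpha_k\triangleq h_1+\dots+h_k,\qquad \beta_k\triangleq h_{m-k+1}+\dots+h_m .$$

**Assumption 2.1.** We require controllability of $(A,B)$ throughout.

We use the classical $L^2$ well-posedness of hyperbolic boundary systems [21, 22]. Without noise, the state is continuous in time. The state and the boundary traces depend linearly and continuously on the initial and boundary data, with bounds growing at most exponentially. We fix $\omega>\|A\|$ larger than this growth rate.

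With noise, we use mild solutions. Their first component satisfies
$$X(t)=X^{\rm free}(t)+(H*V)(t)+\sum_j\int_0^t\Phi(t-r)g_j(r)\,dW^j_r. \tag{3}$$
Here $X^{\rm free}$ is the response to $Z_0$, and $H\in L^2_\omega$ is the impulse response from $V$ to $X$. The function $\Phi(t)z$ is the $X$-response to the initial state $(z,0)$. If $M=0$, then $\Phi(t)=e^{At}$.

### 2.3. Objective

We address two questions.

1. For additive noise, which covariances can $X(T)$ have?
2. For multiplicative noise, when is (2) *stabilizable at rate* $\nu\ge0$? This means that for every $Z_0$, some admissible control gives
$$\mathbb E\int_0^\infty e^{2\nu t}\big(\|Z(t)\|^2+|V(t)|^2\big)\,dt<\infty .$$
When $\nu=0$ we simply say *stabilizable*.

No structure is imposed on the control, and no bound is prescribed for its size.

## 3. Delays within the PDE

### 3.1. Integration in the space variable

Set $\Delta\triangleq-\Lambda^{-1}$. Its diagonal entries $\Delta_i$ are distinct, and the last $m$ of them are $h_1,\dots,h_m$. Without noise, the Laplace transform of the PDE is
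$$\hat y_x=\big(s\Delta+\Lambda^{-1}\Sigma(x)\big)\hat y+\Lambda^{-1}y_0 .$$
Let $Y(x,x';s)$ be the transition matrix of this equation, and define
$$D(s)\triangleq\begin{pmatrix}Q+M(sI-A)^{-1}B\\ I\end{pmatrix},\qquad \Xi(s)\triangleq\begin{pmatrix}-R& I\end{pmatrix}Y(1,0;s)D(s).$$
For $Z_0=0$ we have $\hat V=\Xi\hat w$. Since $V$ is arbitrary, $\Xi(s)$ is invertible for $\operatorname{Re}s>\omega$, and
$$\hat H(s)=(sI-A)^{-1}B\,\Xi(s)^{-1}. \tag{4}$$

Let $J_l$ consist of the last $l$ indices in $\{1,\dots,n+m\}$, and let $e_{J_l}$ be the corresponding basis vector of $\wedge^l\mathbb C^{n+m}$.

**Lemma 3.1.** *Let $1\le l\le m$ and $x'<x$. For $\operatorname{Re}s\ge0$,*
$$\|\wedge^lY(x,x';s)\|\le Ce^{\beta_l(x-x')\operatorname{Re}s}, \tag{5}$$
*with $C$ uniform over bounded sets of couplings. As $s\to+\infty$,*
$$e^{-\beta_l(x-x')s}\wedge^lY(x,x';s)\to\kappa\,e_{J_l}e_{J_l}^T \tag{6}$$
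*for some $\kappa>0$, and $e^{-\alpha_ms}\det\Xi(s)$ has a positive limit.*

*Proof.* See Appendix 8.1. ∎

The next lemma says that $w$ can be prescribed freely after time $h_m$. This is the tracking property obtained by backstepping in [1, 5].

**Lemma 3.2.** *Consider (2) without noise. Let $\tilde w\in L^2(0,\infty)$ agree on $[0,h_m]$ with the trace produced by $Z_0$ and some $V\in L^2(0,h_m)$. Then an input $\tilde V\in L^2_\omega$, depending linearly and continuously on $(Z_0,V,\tilde w)$, produces the trace $\tilde w$. If $\tilde w$ and the resulting $X$ vanish after time $T_0$, then $Z$ and $\tilde V$ vanish after time $T_0+1/\lambda_1$.*

*Proof.* See Appendix 8.2. ∎

### 3.2. The delay of a subspace

**Definition 3.3.** Let $E\subset\mathbb R^N$ have dimension $k\ge1$, and let the rows of $L\in\mathbb R^{k\times N}$ be a basis of $E$. We call $E$ *actuated* if the rational matrix $F(s)\triangleq L(sI-A)^{-1}B$ has rank $k$. Its *delay* is then
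$$d(E)\triangleq\operatorname{del}\wedge^k(L\hat H).$$

This number does not depend on the basis. Every line is actuated, by Assumption 2.1. Every nonzero subspace is actuated if $\operatorname{rank}B=N$. For a line, $d(\mathbb R\xi)$ is the first time at which the control can affect $\xi^TX$.

**Lemma 3.4.** *Let $E$ be actuated, and let the columns of $U(s)$ be a rational basis of $\ker F(s)$. Then, with $\wedge^0\triangleq1$,*
$$d(E)=\alpha_m+\operatorname{del}\wedge^{m-k}(\Xi U),\qquad \alpha_k\le d(E)\le\beta_k. \tag{7}$$

*Proof.* Add rows to $F$ to form an invertible rational matrix $\tilde F$ such that $U$ consists of the last columns of $\tilde F^{-1}$. By (4), $L\hat H$ consists of the first $k$ rows of $(\Xi\tilde F^{-1})^{-1}$. By Jacobi's formula for the minors of an inverse, its maximal minors are those of $\Xi U$ multiplied by $\pm\det\tilde F/\det\Xi$. Lemma 3.1 gives the identity in (7).

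By (5), $\|\wedge^l\Xi(s)\|\le Ce^{\beta_ls}$ for large $s$. Taking $l=m-k$ gives the lower bound. Taking $l=k$ in $\wedge^kF=\wedge^k(L\hat H)\wedge^k\Xi$ gives the upper bound. ∎

### 3.3. Mixing couplings

**Definition 3.5.** The coupling $\Sigma$ is *mixing* if it equals a constant $\Sigma_0$ on some interval $[0,x_0]$ with $x_0>0$, and the discriminant $\delta(s)$, with respect to $\zeta$, of
$$\chi(s,\zeta)\triangleq\det\big(\zeta I-s\Delta-\Lambda^{-1}\Sigma_0\big)$$
has only simple complex roots.

**Lemma 3.6.** *The constant couplings that are not mixing form a proper algebraic subset. Every nonzero multiple of a mixing coupling is mixing. Mixing couplings are dense among continuous couplings for the uniform norm.*

*Proof.* See Appendix 8.3. ∎

**Theorem 3.7.** *If $\Sigma$ is mixing, then for all $A,B,M,Q,R$ and every actuated subspace $E$,*
$$d(E)=h_1+\dots+h_{\dim E}.$$

*Proof.* A larger delay would force a rational vector to have no component along one particular set of modes of the PDE. Analytic continuation in $s$ permutes the modes in every possible way and fixes that vector, so the vector would vanish. The full argument is in Appendix 8.4. ∎

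## 4. Covariance Steering of the SDE

In this section the noise is additive. For $\xi\ne0$, let $\tau(\xi)\triangleq d(\mathbb R\xi)\in[h_1,h_m]$. For each $t>0$, the set
$$\{0\}\cup\{\xi:\tau(\xi)\ge t\}=\ker\int_0^tHH^T dr \tag{8}$$
is a subspace. Hence $\tau$ takes at most $N$ values. For $T>\max\tau$, define
$$V_{\min}(\xi)\triangleq\int_0^{\tau(\xi)}\big|\xi^T\Phi(r)\sigma(T-r)\big|^2dr .$$
This is the variance of the noise that reaches $\xi^TX(T)$ too late to be corrected. These scalar bounds turn out to be the only obstructions.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $T>\max\tau$.*

1. *Every admissible control gives $\operatorname{Var}(\xi^TX(T))\ge V_{\min}(\xi)$ for all $\xi\neq0$.*
2. *Let $X_T\in\mathbb R^N$, and let $S$ be symmetric with $\xi^TS\xi>V_{\min}(\xi)$ for all $\xi\ne0$. Then some admissible control makes $X(T)$ Gaussian with mean $X_T$ and covariance $S$.*

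*Proof.* See Appendix 8.5. ∎

Theorem 3.7 now gives the following.

**Corollary 4.2.** *Let Assumption 2.1 hold, let $\Sigma$ be mixing, and let $T>h_1$. Set*
$$S_{\min}\triangleq\int_0^{h_1}\Phi(r)\sigma(T-r)\sigma(T-r)^T\Phi(r)^Tdr .$$
*Every reachable covariance satisfies $S\succeq S_{\min}$, and every $S\succ S_{\min}$ is reachable with any mean.*

The uniform-delay design of [5] leaves the last $h_m$ units of noise uncorrected. For mixing couplings, however weak, only the last $h_1$ units are out of reach. This holds even if $(A,Be_1)$ is not controllable.

## 5. Stabilization under Multiplicative Noise

Stabilization requires the state to stay small over time, and not only at one instant. This leads to a different delay.

**Assumption 5.1.** In this section the SDE is fully actuated: $\operatorname{rank}B=N$.

### 5.1. Conservation of delay

For $E$ and $L$ as in Definition 3.3 and $b\in\mathbb R$, define the symmetric $k\times k$ matrix $\Gamma_L(b)$ by
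$$z^T\Gamma_L(b)z\triangleq\inf_{V\in L^2(0,h_m)}\int_0^{h_m}\big|e^{bt}z+L(H*V)(t)\big|^2dt .$$
Its eigenvalues depend on the basis $L$, but one combination of them does not.

**Theorem 5.2.** *Under Assumption 5.1, for every basis $L$ of $E$ and every $b\in\mathbb R$,*
$$\det\big(I+2b\,\Gamma_L(b)\big)=e^{2b\,d(E)},\qquad \operatorname{tr}\Gamma_L(0)=d(E). \tag{9}$$
*Consequently,*
$$\lambda_{\min}(\Gamma_L(b))\le\varphi_b\big(d(E)/k\big)\le\lambda_{\max}(\Gamma_L(b)), \tag{10}$$
*and equality on either side forces $\Gamma_L(b)$ to be a multiple of $I$.*

*Proof.* See Appendix 8.6. ∎

### 5.2. Reduction to a map on matrices

Let $g_j=C_jX$. For $P\succeq0$, define
$$z^T\Pi(P)z\triangleq\inf_{V\in L^2(0,h_m)}\int_0^{h_m}\big|\Phi(t)z+(H*V)(t)\big|_P^2dt,\qquad \mathcal G(P)\triangleq\sum_jC_j^T\Pi(P)C_j .$$
Each $z^T\Pi(\cdot)z$ is an infimum of nonnegative linear functions. It is therefore monotone, homogeneous and upper semicontinuous.

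**Lemma 5.3.** *Under Assumption 5.1, exactly one of the following holds.*

**(a)** *There is $P\succ0$ with $\mathcal G(P)\prec P$. In this case (2) is stabilizable by a law*
$$V(t)=V^0(t)+\int_0^tK(t-r)\big[dX(r)-(AX(r)+Bw(r))\,dr\big], \tag{11}$$
*where $K$ and $V^0$ are deterministic and compactly supported, and $V^0$ is linear in $Z_0$. Moreover, $\mathbb E\|Z(t)\|^2\le Ce^{-2\nu't}\|Z_0\|^2$ for some $\nu'>0$.*

**(b)** *There is a nonzero $P\succeq0$ with $\mathcal G(P)\succeq P$. In this case, whenever $PX_0\ne0$, every admissible control gives $\mathbb E\int_0^\infty|X|^2dt=\infty$.*

*If all values of $\mathcal G$ are diagonal, then $P$ can be chosen diagonal.*

*Proof.* See Appendix 8.7. ∎

### 5.3. Exact thresholds

Define the effective delay and the mean delay by
$$h^*\triangleq\sup_{0\ne E\subset\mathbb R^N}\frac{d(E)}{\dim E},\qquad \bar h\triangleq\frac{h_1+\dots+h_N}{N}.$$

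**Theorem 5.4.** *Let $\operatorname{rank}B=N$ and $M=0$, and let the SDE be*
$$dX=(aX+Bw)\,dt+cX\,dW_t,\qquad a,c\in\mathbb R,$$
*with $W$ scalar. For any $\Sigma,Q,R$, system (2) is stabilizable at rate $\nu$ if and only if*
$$c^2\int_0^{h^*}e^{2(a+\nu)t}dt<1. \tag{12}$$
*Furthermore:*

1. *One always has $\bar h\le h^*\le h_m$.*
2. *If $\Sigma$ is mixing, then $h^*=\bar h$.*
3. *If $N=m$, then $h^*=\bar h$ on an open dense set $\mathcal O$ of continuous couplings, whereas $h^*=h_m$ for $\Sigma=0$.*

*For mixing couplings and on $\mathcal O$, every proper nonzero subspace satisfies $d(E)<\bar h\dim E$.*

*Proof.* Multiplying $Z$ and $V$ by $e^{\nu t}$ replaces $(a,\Sigma)$ by $(a+\nu,\Sigma+\nu I)$ and $\hat H(s)$ by $\hat H(s-\nu)$. This leaves $d$ unchanged, so we may take $\nu=0$. Here $\mathcal G=c^2\Pi$ and $\Phi(t)=e^{at}I$. Hence
$$\Pi(L^TL)=L^T\Gamma_L(a)L. \tag{13}$$

In case (a) of Lemma 5.3, $c^2\Pi(P)\preceq\rho P$ for some $P\succ0$ and $\rho<1$. Given $E$, choose its basis so that $LP^{-1}L^T=I$. Then $L^TL\preceq P$, so (13) and monotonicity give $c^2L^T\Gamma_L(a)L\preceq\rho P$. Multiplying on the left by $LP^{-1}$ and on the right by its transpose gives $c^2\Gamma_L(a)\preceq\rho I$. By (10), $c^2\varphi_a(d(E)/\dim E)\le\rho$. Since $E$ is arbitrary, (12) holds.

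In case (b), write $P=L^TL$ with $L$ of full row rank, and let $E$ be its row space. Then (13) gives $c^2\Gamma_L(a)\succeq I$. By (10), $c^2\varphi_a(d(E)/\dim E)\ge1$, so (12) fails.

Item 1 follows from (7). Item 2 and the corresponding strict inequality follow from Theorem 3.7, because $\alpha_k/k$ increases strictly with $k$. Item 3 is proved in Appendix 8.8. ∎

By comparison, a design in which $w(t)$ is $\mathcal F_{t-h_m}$-measurable, such as that of [5] with $M=0$, imposes the single input delay $h_m$. It can succeed only if $c^2\varphi_a(h_m)<1$.

The threshold is continuous under perturbations of the plant.

**Corollary 5.5.** *Fix $a,B,\Lambda,\Sigma,Q,R$, with $\operatorname{rank}B=N$ and $\Sigma$ mixing or in $\mathcal O$. There is $\kappa>0$ with the following property. For any $A$ and $M$, put $\eta\triangleq\kappa(\|A-aI\|+\|M\|)$. Then (2) with noise $cX\,dW$ is stabilizable if $|c|\sqrt{\varphi_a(\bar h)}<1-\eta$, and is not stabilizable if $|c|\sqrt{\varphi_a(\bar h)}\ge1+\eta$.*

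*Proof.* Consider the reference plant $A=aI$, $M=0$, with $c^2=1/\varphi_a(\bar h)$. Case (b) holds, and the subspace found in the last proof must be $\mathbb R^N$. The equality case of (10) then gives $P\succ0$ with $\Pi^{\rm ref}(P)=\varphi_a(\bar h)P$.

Start both plants from $(z,0)$, without noise and with the same input. The difference $e=X-X^{\rm ref}$ satisfies $e(0)=0$ and
$$\dot e=ae+(A-aI)X+Bw_M,$$
where $w_M$ is the trace of the PDE driven only by the boundary term $MX$. By well-posedness, for a suitable $\kappa$, we have $\|e\|\le\eta\|X\|$ in $L^2(0,h_m)$ with weight $P$. Taking infima over $V$ gives
$$\Pi(P)\succeq(1+\eta)^{-2}\varphi_a(\bar h)P,\qquad\text{and}\qquad \Pi(P)\preceq(1-\eta)^{-2}\varphi_a(\bar h)P\quad\text{if }\eta<1 .$$
Lemma 5.3 concludes the proof. ∎

The conservation law also settles the case of independent noises with unequal intensities.

**Theorem 5.6.** *Let $\operatorname{rank}B=N$ and $M=0$, and let*
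$$dX_j=(Bw)_j\,dt+c_jX_j\,dW^j_t,\qquad c_1^2\ge\dots\ge c_N^2>0 .$$
*Write $E_J\triangleq\operatorname{span}\{e_j:j\in J\}$. System (2) is stabilizable if and only if $\sum_{j\in J}c_j^{-2}>d(E_J)$ for every nonempty $J\subset\{1,\dots,N\}$. For mixing couplings, this reads*
$$c_1^{-2}+\dots+c_k^{-2}>h_1+\dots+h_k,\qquad k=1,\dots,N .$$

*Proof.* Here $\mathcal G(P)=\operatorname{diag}(c_j^2\Pi(P)_{jj})$, so the matrix $P$ of Lemma 5.3 can be taken diagonal. Suppose that $P_{jj}>0$ for $j\in J$, and let $L$ consist of the rows of $P^{1/2}$ indexed by $J$. By (9) and (13),
$$\sum_{j\in J}\Pi(L^TL)_{jj}/P_{jj}=d(E_J).$$
In case (a), $L^TL\preceq P$ makes the $j$-th term smaller than $c_j^{-2}$, for every $J$. In case (b), take $J=\{j:P_{jj}>0\}$. Then $L^TL=P$, and the $j$-th term is at least $c_j^{-2}$. The last statement follows from Theorem 3.7. ∎

This includes pointwise input delays. For $\Sigma=0$ and $R=0$, the number $d(E_J)$ is the least value of $\sum_{i\in J'}h_i$ over column sets $J'$ with $|J'|=|J|$ and $\det B_{J,J'}\ne0$.

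## 6. Example

Take $N=m=2$, $B=I$, $A=0$, $M=0$, $R=0$, and noise $cX\,dW$. Let the only coupling be a leak from the fast channel into the slow one:
$$\partial_tv_1-\mu_1\partial_xv_1=0,\qquad \partial_tv_2-\mu_2\partial_xv_2=\varepsilon v_1 .$$
With $g\triangleq\varepsilon h_2/(h_2-h_1)$, integration along characteristics gives
$$\hat H(s)=\frac1s\begin{pmatrix}e^{-h_1s}&0\\ g\,(e^{-h_1s}-e^{-h_2s})/s&e^{-h_2s}\end{pmatrix}.$$
If $\varepsilon\ne0$, every line has delay $h_1$, and $d(\mathbb R^2)=h_1+h_2$. Thus $h^*=\bar h$, although this triangular coupling is not mixing.

For the delays $h_1=0.5$ and $h_2=1$ used in [5], the system is stabilizable exactly when
$$c^2<1\quad(\varepsilon=0),\qquad\qquad c^2<4/3\quad(\varepsilon\ne0).$$

The critical weight can be written down. On $[h_1,h_2]$, the component $X_1$ is freely controlled and $\dot X_2=g(X_1-X_1(0))$. Let $\theta\approx0.9575$ be the positive root of $\theta=\tanh2\theta$, and set
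$$|X|_P^2=X_1^2-2\theta X_1\tilde X_2+\tilde X_2^2,\qquad \tilde X_2\triangleq\frac{4\theta}{\varepsilon h_2}X_2 .$$
Solving the Euler–Lagrange equation for $X_2$ gives $\Pi(P)=\bar hP$, which checks the threshold without Theorem 5.2. The weight degenerates as $\varepsilon\to0$, which accounts for the jump at $\varepsilon=0$.

## 7. Conclusion

The delay that limits a hyperbolic PDE–SDE system depends on the objective. For mixing couplings, terminal covariance steering of any controllable SDE is limited by the shortest transport time. For a fully actuated SDE with scalar drift, common multiplicative noise and $M=0$, stabilization is limited by the mean of the $N$ shortest times.

The closed-form thresholds require scalar drift and $M=0$. For other fully actuated plants we have only the criterion of Lemma 5.3 and the bounds of Corollary 5.5. We have not quantified the control effort needed to exploit weak couplings, or the robustness of (11) to errors in the speeds.

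## 8. Appendix

### 8.1. Proof of Lemma 3.1

The matrix $\wedge^lY$ is the transition matrix of an equation $z'=(s\Delta^{[l]}+N_l(x))z$. Here $N_l$ is linear in $\Sigma$ and independent of $s$. The matrix $\Delta^{[l]}$ is diagonal, with entries $\sum_{i\in J}\Delta_i$ for $|J|=l$. Its largest entry is $\beta_l$, attained only at $J=J_l$.

Expand $e^{-\beta_l(x-x')s}\wedge^lY$ in its Dyson series in powers of $N_l$. Each factor $\exp(s\theta(\Delta^{[l]}-\beta_lI))$ with $\theta>0$ has norm at most one when $\operatorname{Re}s\ge0$. This gives (5). Each such factor tends to $e_{J_l}e_{J_l}^T$ as $s\to+\infty$. Dominated convergence gives (6), with $\kappa=\exp\int_{x'}^xe_{J_l}^TN_le_{J_l}$.

Finally,
$$\det\Xi=\wedge^m\begin{pmatrix}-R&I\end{pmatrix}\,\wedge^mY(1,0;s)\,\wedge^mD .$$
The two outer factors are bounded for large $s$, and their entries of index $J_m$ equal one. The last assertion follows from (6). ∎

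### 8.2. Proof of Lemma 3.2

Extend $V$ by zero, and let $w\in L^2_\omega$ be the resulting trace. The function $w'\triangleq\tilde w-w$ vanishes on $[0,h_m]$. By (5), $e^{-h_ms}\Xi(s)$ is bounded on $\operatorname{Re}s\ge\omega$. Hence $\Xi\widehat{w'}$ is the transform of some $V'\in L^2_\omega$, which depends linearly and continuously on $w'$. Since $\Xi$ is invertible, the input $\tilde V=V+V'$ produces $\tilde w$.

Under the additional hypothesis, $y(\cdot,0)$ is supported in $[0,T_0]$. We have
$$\hat y(x,s)=Y(x,0;s)\hat y(0,s)+\int_0^xY(x,x';s)\Lambda^{-1}y_0(x')\,dx' .$$
The right side is entire in $s$. Gronwall's inequality bounds it, uniformly in $x$, by $Ce^{h_m\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$, and by $Ce^{(T_0+1/\lambda_1)|\operatorname{Re}s|}$ for $\operatorname{Re}s\le0$. By the Paley–Wiener–Schwartz theorem, $y$ vanishes after time $T_0+1/\lambda_1$. So does $\tilde V$, whose transform is $\begin{pmatrix}-R&I\end{pmatrix}\hat y(1,s)$. ∎

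### 8.3. Proof of Lemma 3.6

The polynomial $\delta$ has degree $(n+m)(n+m-1)$ and leading coefficient $\prod_{i<j}(\Delta_i-\Delta_j)^2$. Having a multiple root is therefore a polynomial condition on $\Sigma_0$. It suffices to exhibit one mixing matrix.

Choose real numbers $b_i$ such that the lines $\zeta=\Delta_is+b_i$ cross at pairwise distinct abscissae $s_{ij}$. This is possible because the $s_{ij}$ are distinct linear forms in $b$. Let $\Lambda^{-1}\Sigma_0$ have diagonal $(b_i)$ and all other entries equal to $\epsilon$.

Near $(s,\epsilon)=(s_{ij},0)$, only two eigenvalues of $s\Delta+\Lambda^{-1}\Sigma_0$ collide. Restriction to their spectral subspace shows that $\delta$ is a nonvanishing analytic function times
$$(\Delta_i-\Delta_j)^2(s-s_{ij})^2+4\epsilon^2+O\big((|s-s_{ij}|+|\epsilon|)^3\big).$$
For small $\epsilon\ne0$, Rouché's theorem in the variable $(s-s_{ij})/\epsilon$ gives two distinct roots near each $s_{ij}$. These account for all the roots of $\delta$.

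Multiplying $\Sigma_0$ by a nonzero number multiplies the roots of $\delta$ by the same number. Finally, any continuous coupling can be made equal to a mixing constant near $x=0$ by a uniformly small change. ∎

### 8.4. Proof of Theorem 3.7

**Step 1: monodromy.** For large $|s|$, the matrix $s\Delta+\Lambda^{-1}\Sigma_0$ has simple eigenvalues $\zeta_i(s)$, with spectral projectors $\pi_i(s)$. The functions $\zeta_i(s)-\Delta_is$ and $\pi_i(s)$ are holomorphic at infinity, and $\pi_i(\infty)=e_ie_i^T$. Continuation along loops avoiding the roots of $\delta$ permutes the pairs $(\zeta_i,\pi_i)$. We show that every permutation occurs, by a classical argument (compare [23, §4.4]).

The group of these permutations is generated by loops around single roots of $\delta=\prod_{i<j}(\zeta_i-\zeta_j)^2$. By Puiseux expansion, a cycle of length $p$ contributes at least $p-1$ to the order of that root. The roots are simple, so each generator is a transposition or the identity.

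If the group were not transitive, $\chi$ would factor into two polynomials, monic and nonconstant in $\zeta$. Their resultant is a product of differences $\zeta_i-\zeta_j\sim(\Delta_i-\Delta_j)s$, so it would be a nonconstant polynomial. Its square would divide $\delta$, which is impossible. A transitive group generated by transpositions is the full symmetric group.

**Step 2: the dominant component is nonzero.** Let $k=\dim E$ and $l=m-k$. The case $l=0$ follows from (7), so assume $l\ge1$. The vector $\psi\triangleq\wedge^l(DU)$ is rational. It is nonzero because $DU$ has full column rank.

For $|J|=l$, put $\pi_J\triangleq\wedge^l(\sum_{i\in J}\pi_i)$ and $\zeta_J\triangleq\sum_{i\in J}\zeta_i$. The $\pi_J$ are projectors with sum $I$, and
$$\wedge^lY(x_0,0;s)\,\psi=\sum_{|J|=l}e^{x_0\zeta_J}\pi_J\psi. \tag{14}$$
Continuation fixes $\psi$ and permutes the $\pi_J$ transitively. If $\pi_{J_l}\psi$ vanished identically, every $\pi_J\psi$ would vanish, and so would $\psi$.

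Thus $\pi_{J_l}\psi$ is nonzero and meromorphic at infinity. Its leading coefficient is fixed by $\pi_{J_l}(\infty)=e_{J_l}e_{J_l}^T$. Hence $s^{-p}\pi_{J_l}\psi$ tends to a nonzero multiple of $e_{J_l}$, for some integer $p$.

**Step 3: growth.** As $s\to+\infty$, all other terms of (14) are exponentially smaller. We may assume $x_0<1$. Applying (6) on $[x_0,1]$ gives
$$s^{-p}e^{-\beta_ls}\wedge^l(\Xi U)\to\kappa'\,\wedge^l\begin{pmatrix}-R&I\end{pmatrix}e_{J_l},\qquad\kappa'\ne0 .$$
The limit is nonzero, because the last $l$ columns of $\begin{pmatrix}-R&I\end{pmatrix}$ are independent. By (7), $d(E)=\alpha_m-\beta_l=\alpha_k$. ∎

### 8.5. Proof of Theorem 4.1

Put $f_0(r)\triangleq\Phi(r)\sigma(T-r)$. Since $\xi^TH=0$ on $[0,\tau(\xi)]$, formula (3) writes $\xi^TX(T)$ as an $\mathcal F_{T-\tau(\xi)}$-measurable variable plus
$$\int_{T-\tau(\xi)}^T\xi^Tf_0(T-r)\,dW_r .$$
The two terms are independent, which proves item 1.

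For item 2, let $\tau_1<\dots<\tau_p$ be the values of $\tau$. Let $\mathcal N_i$ be the subspace (8) for $t=\tau_i$, and let $\mathcal N_{p+1}=\{0\}$. Thus $\mathcal N_1=\mathbb R^N$. By hypothesis, $S-\int_0^{\tau_i}f_0f_0^T$ is positive definite on $\mathcal N_i$. Choose $t_i>\tau_i$ so close to $\tau_i$ that $t_i<\tau_{i+1}$ for $i<p$, that $t_p<t_{p+1}\triangleq T$, and that
$$S_i\triangleq S-\int_0^{t_i}f_0f_0^T\,dr$$
is still positive definite on $\mathcal N_i$.

We construct linear isometries $F_i:(\mathcal N_i,S_i)\to L^2((t_i,T),\mathbb R^q)$ by downward induction. Choose any isometry $F_p$. For $i<p$ and $\xi\in\mathcal N_{i+1}$, set
$$F_i\xi=f_0^T\xi\ \text{ on }(t_i,t_{i+1}),\qquad F_i\xi=F_{i+1}\xi\ \text{ on }(t_{i+1},T).$$
This map is isometric for $S_i$. It extends isometrically to $\mathcal N_i$ because the target space has infinite dimension.

Define the matrix function $f$ by $f=f_0$ on $(0,t_1)$ and $f^T\xi=F_1\xi$ on $(t_1,T)$. Then $\int_0^Tff^T=S$. On $(t_i,t_{i+1})$, the columns of $f-f_0$ lie in $\mathcal N_{i+1}^\perp$. By (8), this space is the range of $G_i\triangleq\int_0^{t_i}HH^T$.

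Since $G_p$ is invertible, a deterministic input $\bar V$ steers the mean to $X_T$. With $G_i^+$ the pseudoinverse, set
$$V(t)=\bar V(t)+\sum_{i=1}^p\mathbf 1_{\{t\ge T-t_i\}}H(T-t)^TG_i^+\int_{T-t_{i+1}}^{T-t_i}(f-f_0)(T-r)\,dW_r .$$
This control is admissible, and (3) gives $X(T)=X_T+\int_0^Tf(T-r)\,dW_r$. ∎

### 8.6. Proof of Theorem 5.2

**Step 1: an inner function.** Fix $T_0>kh_m$, so that $T_0>d(E)$ by (7). Let $H_0\triangleq LH\mathbf 1_{[0,T_0]}$ and
$$G(s)\triangleq\begin{pmatrix}\hat H_0(s)&e^{-h_ms}I_k\end{pmatrix}\in\mathcal H^\infty .$$
Let $\mathcal M$ be the closure of $G\mathcal H^2$. In the time domain, $G\mathcal H^2$ consists of the $L^2$ functions that agree on $[0,h_m]$ with some $LH*V$. The data are real, so allowing complex inputs does not change $\Gamma_L$.

We use the Beurling–Lax theorem [15]: a closed subspace of vector-valued $\mathcal H^2$ that is invariant under multiplication by every $e^{-ts}$, $t\ge0$, has the form $\Theta\mathcal H^2$, where $\Theta\in\mathcal H^\infty$ has isometric boundary values. Thus $\mathcal M=\Theta\mathcal H^2$, and consequently $G=\Theta G'$ with $G'\in\mathcal H^\infty$.

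The second block of this identity shows that $\Theta$ is square and that the inner function $\det\Theta$ divides $e^{-kh_ms}$. Hence, for some $d_0\ge0$,
$$|\det\Theta(s)|=e^{-d_0\operatorname{Re}s}.$$

**Step 2: $d_0=d(E)$.** Let $F^+$ be a rational right inverse of $F$. For real $s\to+\infty$,
$$G=L\hat H\begin{pmatrix}I_m&e^{-h_ms}\Xi F^+\end{pmatrix}+O(e^{-T_0s}).$$
The matrix in parentheses grows at most polynomially, by (5), and contains $I_m$ as a block. Since $G$ is bounded and $T_0>d(E)$, it follows that $\operatorname{del}\wedge^kG=d(E)$. The identity $\wedge^kG=\det\Theta\,\wedge^kG'$ now gives $d_0\le d(E)$.

For the converse, choose $(m+k)\times k$ matrices $\Upsilon_j$, Laplace transforms of compactly supported $L^2$ functions, such that $G\Upsilon_j\to\Theta/(s+1)$ in $\mathcal H^2$. By (1), each function
$$f_j(s)\triangleq e^{d(E)s}\det\big(G(s)\Upsilon_j(s)\big)$$
is bounded on $\operatorname{Re}s\ge0$. The function $|f_j|^{2/k}$ is subharmonic, and it is at most $\|G\Upsilon_j\|^2$ on the imaginary axis. The Poisson inequality gives, for $s>0$,
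$$|f_j(s)|^{2/k}\le\frac1{\pi s}\int_{\mathbb R}\|(G\Upsilon_j)(i\eta)\|^2d\eta\le\frac Cs ,$$
with $C$ independent of $j$. In the limit,
$$e^{(d(E)-d_0)s}(s+1)^{-k}\le(C/s)^{k/2}.$$
Letting $s\to+\infty$ gives $d_0\ge d(E)$.

**Step 3: evaluation.** Let $b<0$. The function $z/(s-b)$ is the reproducing vector of $\mathcal H^2$ at the point $-b$, in the direction $z$. Its projection on $\Theta\mathcal H^2$ is $\Theta(s)\Theta(-b)^*z/(s-b)$. Its squared distance to $\mathcal M$, in the time-domain norm, is therefore
$$z^*\Gamma_L(b)z=\frac{|z|^2-|\Theta(-b)^*z|^2}{-2b}.$$
Hence $I+2b\Gamma_L(b)=\Theta(-b)\Theta(-b)^*$. This proves the determinant identity for $b<0$.

For every real $b$, the matrix $\Gamma_L(b)$ is the Gram matrix of the projections of the functions $e^{bt}e_i$ on a fixed closed subspace of $L^2((0,h_m),\mathbb R^k)$. It is therefore real-analytic in $b$, and the identity extends to all $b$. Differentiating at $b=0$ gives the trace identity.

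Finally, let $\gamma_i\in[0,\varphi_b(h_m)]$ be the eigenvalues of $\Gamma_L(b)$. For $b\ne0$, the numbers $1+2b\gamma_i$ are positive, with geometric mean $1+2b\varphi_b(d(E)/k)$. For $b=0$, the $\gamma_i$ have arithmetic mean $d(E)/k$. This proves (10) and its equality case. ∎

### 8.7. Proof of Lemma 5.3

**Step 1: one of the two matrices exists.** Set $P_0=0$ and $P_{i+1}=I+\mathcal G(P_i)$. This sequence is nondecreasing.

If it is bounded, it converges. For large $i$ we then have $P_{i+1}-P_i\prec I$, that is, $\mathcal G(P_i)\prec P_i$, with $P_i\succeq I$.

If it is unbounded, let $P$ be a limit point of $P_i/\operatorname{tr}P_i$. Divide $P_i\preceq I+\mathcal G(P_i)$ by $\operatorname{tr}P_i$. Homogeneity and upper semicontinuity give $P\preceq\mathcal G(P)$, with $\operatorname{tr}P=1$.

All these matrices are diagonal if the values of $\mathcal G$ are. The conclusions of (a) and (b) are incompatible, so it remains to prove them.

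**Step 2: case (b).** For a square-integrable random vector $\zeta$, let $\sum_j\int_0^\infty\nabla^j_r\zeta\,dW^j_r$ be its orthogonal projection on the space of stochastic integrals. The map $\nabla$ is linear and bounded, and
$$\mathbb E|\zeta|_P^2\ge|\mathbb E\zeta|_P^2+\sum_j\mathbb E\int_0^\infty|\nabla^j_r\zeta|_P^2\,dr. \tag{15}$$
If $\zeta$ is $\mathcal F_t$-measurable, then $\nabla^j_r\zeta=0$ for $r>t$.

Apply $\nabla$ to (3), choosing jointly measurable versions. For almost every $(r,t)$, almost surely,
$$\nabla^j_rX(r+t)=\Phi(t)C_jX(r)+\int_0^tH(t-t')\,\nabla^j_rV(r+t')\,dt' .$$
For almost every $r$ and almost every sample point, $\nabla^j_rV(r+\cdot)$ belongs to $L^2(0,h_m)$. The right side is then one of the deterministic trajectories in the definition of $\Pi$. Therefore
$$\sum_j\int_0^{h_m}|\nabla^j_rX(r+t)|_P^2\,dt\ge X(r)^T\mathcal G(P)X(r)\ge|X(r)|_P^2 .$$
Integrate (15) in time with $\zeta=X(t)$, and use Tonelli's theorem. This gives
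$$\mathbb E\int_0^\infty|X|_P^2\,dt\ge\int_0^\infty|\mathbb EX|_P^2\,dt+\mathbb E\int_0^\infty|X|_P^2\,dt .$$
If $PX_0\ne0$, the integral of $|\mathbb EX|_P^2$ is positive by continuity. The left side must then be infinite.

**Step 3: case (a).** The matrix $\Pi(P)$ is a Gram matrix in $L^2(0,h_m)$ with weight $P$. Its vectors are the projections of the columns of $\Phi$ on the orthogonal complement of $\{H*V\}$. Approximating each projection in norm gives a matrix input $K$ such that, with $\Psi\triangleq\Phi+H*K$, the matrix $\int_0^{h_m}\Psi^TP\Psi$ is as close to $\Pi(P)$ as we wish.

Since $B$ is onto, we can continue each trace $w$ so that $X$ decreases linearly to zero on $[h_m,h_m+\epsilon]$, and set $w=0$ afterwards. The added cost is $O(\epsilon)$. By Lemma 3.2, a modified kernel $K$ produces these traces. Let $\mathcal Z(t)z$ be the noise-free state issued from $(z,0)$ with input $K(t)z$, and let $\Psi(t)z$ be its first component. Both $K$ and $\mathcal Z$ have compact support. Hence we can arrange that
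$$\sum_jC_j^T\Big(\int_0^\infty e^{2\nu't}\Psi^TP\Psi\,dt\Big)C_j\preceq\rho P$$
for some $\nu'>0$ and $\rho<1$.

The same continuation, started from $Z_0$ with $V=0$, gives an input $V^0$ and a noise-free trajectory $Z^0$. Both vanish after a fixed time and depend linearly and continuously on $Z_0$.

The bracket in (11) equals $\sum_jC_jX\,dW^j$. By linearity and the stochastic Fubini theorem, the closed loop is
$$Z(t)=Z^0(t)+\sum_j\int_0^t\mathcal Z(t-r)C_jX(r)\,dW^j_r. \tag{16}$$
Its first component is a linear stochastic Volterra equation with continuous kernel. It has a unique solution with locally bounded second moments, so $V$ is admissible.

Put $\mathcal J_T\triangleq\int_0^Te^{2\nu't}\,\mathbb E|X(t)|_P^2\,dt$. The Itô isometry gives
$$\mathcal J_T\le C\|Z_0\|^2+\rho\,\mathcal J_T,$$
and therefore $\mathcal J_\infty\le C\|Z_0\|^2/(1-\rho)$. The kernel $\mathcal Z$ is bounded, $K$ is square-integrable, and both have compact support. Applying the isometry to (16) and (11) gives
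$$\sup_{t\ge0}e^{2\nu't}\,\mathbb E\|Z(t)\|^2+\mathbb E\int_0^\infty e^{2\nu't}|V|^2dt\le C'\|Z_0\|^2 . \qquad∎$$

### 8.8. Proof of item 3 of Theorem 5.4

Here $B$ is invertible, $D$ is constant, and $d(\mathbb R^N)=\alpha_m=m\bar h$ by (7). The matrix $U$ in (7) can be taken constant, with orthonormal columns, and $E=(\operatorname{ran}BU)^\perp$.

Let $\mathcal O$ be the set of couplings for which $d(E)<\bar h\dim E$ for all proper nonzero $E$. On this set $h^*=\bar h$. It contains the mixing couplings, so it is dense by Lemma 3.6.

To see that it is open, let $\Sigma_j\notin\mathcal O$ converge uniformly to $\Sigma$. After passing to a subsequence, there are subspaces $E_j$ of a fixed dimension $1\le k<m$ whose delays for $\Sigma_j$ are at least $k\bar h$, and whose matrices $U_j$ converge to some $U$. By (5), the entire functions
$$f_j(s)\triangleq e^{-\beta_{m-k}s}\wedge^{m-k}\big(\Xi_j(s)U_j\big)$$
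are bounded on $\operatorname{Re}s\ge0$ by a common constant $C$. By (7), $\operatorname{del}f_j\ge k\bar h-\alpha_k$. Then (1) gives
$$|f_j(s)|\le Ce^{-(k\bar h-\alpha_k)s},\qquad s>0 .$$
This bound passes to the pointwise limit. For $\Sigma$, the subspace $E=(\operatorname{ran}BU)^\perp$ thus satisfies $d(E)\ge k\bar h$. Hence $\Sigma\notin\mathcal O$.

Finally, let $\Sigma=0$. Then
$$\Xi(s)=\operatorname{diag}(e^{h_is})-R\operatorname{diag}(e^{-s/\lambda_j})Q,$$
whose $i$-th column is $O(e^{h_is})$. Take $U=(e_1,\dots,e_{m-1})$. By (7), the corresponding line has delay at least $\alpha_m-\alpha_{m-1}=h_m$. Together with item 1, this gives $h^*=h_m$. ∎
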